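# The Value of Seeing the Contexts in Active Learning of Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget of $n$ Gaussian contexts in $\mathbb R^d$ must be divided among $m$ linear models so that the largest least-squares error is small. Riquelme, Ghavamzadeh and Lazaric measure regret against the best static allocation, and their Trace-UCB algorithm chooses a model before it sees the context. We determine when seeing the contexts helps, for fixed $m$ and growing $d$. The answer depends on the surplus $R=n-md\to\infty$. Seeing the current context gives no first-order gain if and only if $R\gg\log d$. For $\log\log d\ll R\ll\log d$ we find the exact optimal loss, which is at least $m^2$ times smaller than the static one. Seeing all contexts in advance moves the threshold to $\sqrt d$, and we find the exact optimal loss throughout the window $R\sim\rho\sqrt d$, for arbitrary noise variances.

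## 1. Introduction

We consider a decision-maker who must estimate $m$ linear models equally well and can spend each random context on only one of them. Riquelme et al. (2017a) introduced this problem. Their benchmark is the best allocation fixed in advance with knowledge of the noise variances. Their algorithm uses past contexts but deliberately ignores the current one. Their experiments indicate that balancing contexts matters most when $n$ is close to $md$, where their regret bound is not informative. We ask how much is lost in this regime by not looking at a context before assigning it.

In a clinical trial, for instance, a patient's profile is usually recorded before a treatment is chosen, and sometimes the whole cohort is enrolled first. These two kinds of information turn out to have very different values.

The problem extends active estimation of several means (Antos et al., 2008; Carpentier et al., 2011; Aznag et al., 2025, 2026), where the difficulty is to learn the variances. Our question concerns the benchmark itself, and it arises even when the variances are known. Covariate-adaptive designs (Atkinson, 1982; Bhat et al., 2020) do use the current context, but mainly to estimate treatment contrasts. In subset selection, volume sampling finds $d+r$ rows whose inverse Gram matrix has trace at most $\frac{n-d+1}{r+1}$ times that of the full sample (Avron and Boutsidis, 2013; see also Kozyrev and Osinsky, 2026). For Gaussian data and large $r$, this guarantee only matches a blind choice. Shmalo (2026) studies the *worst* square submatrix of a Gaussian matrix, and Kızıldağ and Li (2026) separate online from offline algorithms for the discrepancy of Gaussian symmetric matrices. We know of no earlier result that locates either threshold below.

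**Contributions.** Let $R=n-md$, and let $S=\sum_i\sigma_i^2$ be the sum of the noise variances. We obtain the following optimal losses, up to factors $1+o(1)$.

| Surplus | Past contexts seen | Current context seen | All contexts seen |
|---|---|---|---|
| $\log\log d\ll R\ll\log d$ | $Sd/R$ | $d/(R\sum_i\sigma_i^{-2})$ | $o(d/R)$ |
| $\log d\ll R\ll\sqrt d$ | $Sd/R$ | $Sd/R$ | $o(d/R)$ |
| $R\sim\rho\sqrt d$ | $Sd/R$ | $Sd/R$ | $\ell(\rho)\sqrt d$ |
| $R\gg\sqrt d$ | $Sd/R$ | $Sd/R$ | $Sd/R$ |

The constant $\ell(\rho)$ solves an explicit finite-dimensional problem. It stays bounded as $\rho\to0$, while the static constant $S/\rho$ diverges.

## 2. Preliminaries

**The problem.** The contexts $X_1,\dots,X_n$ are i.i.d. centered Gaussian vectors with known covariance. After whitening, $X_t\sim\mathcal N(0,\mathbf I_d)$. Assigning $X_t$ to model $i$ yields the response $X_t^{\mathsf T}\beta_i$ plus independent $\mathcal N(0,\sigma_i^2)$ noise. Suppose model $i$ receives $d+r_i$ contexts, forming the rows of $\mathbf X_i$, so that $\sum_ir_i=R$. The loss of an allocation rule $\mathcal A$ is

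$$L_n(\mathcal A)=\max_{i\in[m]}\sigma_i^2\,\mathbb E[T_i],\qquad T_i=\operatorname{Tr}(\mathbf X_i^{\mathsf T}\mathbf X_i)^{-1},\tag{1}$$

with $T_i=\infty$ if $r_i<0$. This is the largest prediction error of ordinary least squares (OLS) when the rule does not use the responses. The same holds for the allocation made by Trace-UCB (Riquelme et al., 2017a, Lemma 2).

Rules may be randomized and may know the variances. A *blind* rule assigns $X_t$ using only $X_1,\dots,X_{t-1}$. A *sequential* rule may also use $X_t$. A *pool* rule may use all $n$ contexts. We write $L_n^{\rm seq}$ and $L_n^{\rm pool}$ for the infimum of (1) over the last two classes. Our lower bounds on (1) also cover rules that use the responses, since for fixed parameters a randomized rule can simulate them.

Throughout, $m\ge2$ and the $\sigma_i>0$ are fixed, $d\to\infty$, and $R\to\infty$. We write $x\ll y$ for $x/y\to0$, and "w.h.p." for "with probability $1-o(1)$".

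**Optimal static allocation.** Let $T_{D,r}=\operatorname{Tr}(G^{\mathsf T}G)^{-1}$ for a $(D+r)\times D$ standard Gaussian matrix $G$. Each diagonal entry of the inverse is distributed as $1/\chi^2_{r+1}$, so for $r>3$,

$$\mathbb E\,T_{D,r}=\frac D{r-1},\qquad \mathbb E\,T_{D,r}^2\le\frac{D^2}{(r-1)(r-3)}.\tag{2}$$

In particular, $rT_{D,r}/D\to1$ in probability as $r\to\infty$. The best static rule takes $r_i\approx\lambda_iR$ with $\lambda_i=\sigma_i^2/S$, and its loss is

$$L_n^*=(1+o(1))\,Sd/R.$$

**Proposition 1.** *Every blind rule has loss at least $(1-o(1))L_n^*$.*

*Proof.* See Appendix A. ∎

## 3. Sequential Allocation

Algorithm 1 lets all models but one be selective. The remaining model, called the *sink*, absorbs what they reject.

> **Algorithm 1: Kernel-Filter.** Input: a sink, surpluses $r_1,\dots,r_m$, an integer $h$, and $\theta>1$.
>
> 1. Give $d-h$ contexts to each model $i$ other than the sink. Let $U_i\in\mathbb R^{d\times h}$ be an orthonormal basis of their orthogonal complement.
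> 2. For each such $i$, process $h+r_i$ batches of $\lceil\sqrt d\rceil$ contexts. In each batch, model $i$ takes the first context with $\|U_i^{\mathsf T}X\|^2\ge\theta h$. If it has taken nothing before the last context of the batch, it takes that one by default. The rest of the batch goes to the sink.
> 3. Give all remaining contexts to the sink.

**Intuition.** Near $n=md$, the error of a model comes from a few poorly covered directions, and its last few samples decide how well they are covered. Finding a context that is unusually long in $h$ given directions takes $e^{\Theta(h)}$ trials. The sink can absorb polynomially many rejected contexts at almost no cost, so $h$ can be of order $\log d$.

**Performance analysis.** This simple mechanism attains the optimal threshold, and the optimal constant in a range below it.

**Theorem 2.**

*(a) $L_n^{\rm seq}/L_n^*\to1$ if and only if $R\gg\log d$.*

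*(b) If $\log\log d\ll R\ll\log d$, then*

$$L_n^{\rm seq}=(1+o(1))\,\frac{d}{R\sum_i\sigma_i^{-2}}.$$

By Cauchy–Schwarz, the gain $S\sum_i\sigma_i^{-2}$ in (b) is at least $m^2$.

**Remark 1 (unknown variances).** The optimal rule in (b) uses the variances only to draw the sink. For $R\ll\log d$, a uniformly drawn sink gives loss at most $(1+o(1))\sigma_{\max}^2d/(mR)$. A rule that knows nothing about the variances therefore beats the static oracle by a factor of at least $m$.

**Sketch of the proof of Theorem 2.** For the lower bounds we follow a regularized inverse trace while the regularization decreases, in the spirit of the barrier method of Batson et al. (2012). A model that chooses among $e^u$ candidates near the end cannot gain unless its surplus is $O(u)$. Taking $u\asymp\log n$ gives (a). The last model to come within $\log^2d$ samples of full rank has only $O(\log^2d)$ contexts left to choose from, which gives (b). The proof is in Appendix B.

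## 4. Pool-Based Allocation

For $a,b\ge0$, set $\mathcal I(a,b)=0$ if $b\le a$, and otherwise

$$\mathcal I(a,b)=\frac{(w-a)(3w-7a)}{16}+\frac{a^2}4\log\frac wa,\qquad w=\frac{3b+\sqrt{9b^2-8ab}}4,\tag{3}$$

with $\mathcal I(0,b)=27b^2/64$. A fixed set of $d+a\sqrt d$ contexts is as informative as a typical set of $d+b\sqrt d$ contexts with probability about $e^{-d\,\mathcal I(a,b)}$ (Lemma 8).

Let $\mathsf H_j=m\log m-(m-j)\log(m-j)$, with $0\log0=0$. Define $\ell(\rho)$ as the smallest $\ell>0$ for which there are $a_1,\dots,a_m\ge0$ with

$$\sum_ia_i=\rho,\qquad\sum_{i\in J}\mathcal I(a_i,\sigma_i^2/\ell)\le\mathsf H_{|J|}\quad\text{for all }J\subseteq[m].\tag{4}$$

**Theorem 3.**

*(a) $L_n^{\rm pool}/L_n^*\to1$ if $R\gg\sqrt d$, and $L_n^{\rm pool}/L_n^*\to0$ if $R\ll\sqrt d$.*

*(b) If $R/\sqrt d\to\rho\in(0,\infty)$, then $L_n^{\rm pool}/\sqrt d\to\ell(\rho)$, and $\ell(\rho)<S/\rho$.*

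*(c) If in addition all variances equal $\sigma^2$, then $\ell(\rho)=\sigma^2/b$, where $\mathcal I(\rho/m,b)=\log m$. Consequently, for some $c=c(\rho,m)\in[8/\sqrt{27},\,2]$,*

$$L_n^{\rm pool}=(1+o(1))\,\frac{\sigma^2d}{R/m+c\sqrt{d\log m}}.$$

With equal variances, seeing the pool is thus worth between $1.53\sqrt{d\log m}$ and $2\sqrt{d\log m}$ extra samples per model. For general variances, (4) gives

$$\lim_{\rho\to0}\ell(\rho)^2=\frac{27}{64}\max_{J\ne\emptyset}\frac{\sum_{i\in J}\sigma_i^4}{\mathsf H_{|J|}}.$$

**Remark 2 (origins).** The inverse trace of a single Wishart matrix has been studied by Coulomb gas methods (Texier and Majumdar, 2013; Grabsch and Texier, 2016), and the cubic equation behind (3) appears in Chen and Chen (2014). We do not claim the form of this rate function as new, although we prove the version we need. Subset constraints like those in (4) also arise in the nonhierarchical random energy model of Bolthausen and Kistler (2006).

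**Sketch of the proof of Theorem 3.** There are about $e^{d\mathsf H_{|J|}}$ ways to choose the samples of the models in $J$, so a union bound makes (4) necessary. For sufficiency, we set aside slightly more than $\sqrt d$ contexts per model and search over partitions of the rest. Different blocks leave almost orthogonal subspaces uncovered, so the contexts set aside cover them almost independently. As in Frieze (1990), a second moment bound and concentration then produce a good partition. A small reserve of contexts repairs any remaining tiny eigenvalues. The proof is in Appendices C and D.

## 5. Conclusions

The static allocation is the right first-order benchmark for sequential rules exactly when $n-md\gg\log d$, and for pool rules exactly when $n-md\gg\sqrt d$.

The results concern OLS. In these windows its error is large compared with the noise variance, so they are relevant when the signal is strong or unbiased estimates are required. We have not determined the sequential constant for $R\asymp\log d$ or $R=O(\log\log d)$, nor the exact pool loss for $R\ll\sqrt d$. Our pool rule takes exponential time, and we do not know whether an efficient rule can match it.

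## A. Basic Inequalities

In all lower bounds we may assume $0\le r_i\le R$ almost surely, since otherwise the loss is infinite. Averaging (1) with weights $\lambda_i$ and applying Cauchy–Schwarz gives

$$L_n(\mathcal A)\ge S\,\mathbb E\sum_i\lambda_i^2T_i\ge S\,\mathbb E\Big[\Big(\sum_i1/T_i\Big)^{-1}\Big].\tag{5}$$

*Proof of Proposition 1.* Under a blind rule, the contexts of each model form an initial segment of an i.i.d. Gaussian sequence. Fix $\varepsilon>0$ and apply (2) to this sequence at the surpluses $\lceil j\varepsilon R\rceil$, $1\le j\le\lceil1/\varepsilon\rceil$. Adding rows decreases the inverse trace, so w.h.p. $T_i\ge(1-\varepsilon)d/(r_i+2\varepsilon R)$ for all $i$. Now use (5) and let $\varepsilon\to0$. ∎

All our upper bounds use the following lemma.

**Lemma 4.** *Let $W\succeq0$ be $d\times d$, let $U$ be an orthonormal basis of its kernel, and put $K=(W^+)^{1/2}$ and $\tau=\operatorname{Tr}W^+$. Let $Y$ have $d$ columns and put $G=YU$. For every matrix $M$ of the shape of $G^{\mathsf T}$ and every $z>0$,*

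$$\operatorname{Tr}(W+Y^{\mathsf T}Y+z\mathbf I)^{-1}\le\tau+\|M\|_F^2+\|MYK\|_F^2+z^{-1}\|\mathbf I-MG\|_F^2.\tag{6}$$

*If $G$ has full column rank and the restriction of $Y$ to the range of $W$ is standard Gaussian and independent of $G$, then*

$$\mathbb E\operatorname{Tr}(W+Y^{\mathsf T}Y)^{-1}\le\tau+(1+\tau)\,\mathbb E\operatorname{Tr}(G^{\mathsf T}G)^{-1}.\tag{7}$$

*Proof.* By the singular value decomposition, every matrix $X$ satisfies

$$\operatorname{Tr}(X^{\mathsf T}X+z\mathbf I)^{-1}=\min_A\big\{\|A\|_F^2+z^{-1}\|\mathbf I-AX\|_F^2\big\}.$$

Let $X$ be $W^{1/2}$ stacked above $Y$, and take $A=[K-UMYK,\ UM]$. Then $\mathbf I-AX=U(\mathbf I-MG)U^{\mathsf T}$, and (6) follows because $U^{\mathsf T}K=0$. For (7), take $M=G^+$, let $z\to0$, and use $\mathbb E[\|MYK\|_F^2\mid G]=\tau\|M\|_F^2$. ∎

## B. Sequential Rules (Proof of Theorem 2)

### B.1. Loss of Kernel-Filter

Riquelme et al. (2017b) select observations by thresholding their norm. Algorithm 1 applies this idea to the uncovered directions only.

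**Lemma 5.** *Fix $\theta>1$. Suppose $h$ and all $r_i$ tend to infinity and are $O(\log d)$, and that $\mathbb P(\chi_h^2\ge\theta h)\ge d^{-1/4}$. Under Algorithm 1, the sink has $\mathbb ET_i\le(1+o(1))d/r_i$, and every other model has*

$$\mathbb ET_i\le(1+o(1))\,d\Big(\frac1h+\frac1{\theta r_i}\Big).$$

*Proof.* For a model other than the sink, let $W$ come from its first $d-h$ contexts and let $Y$ contain its other contexts. Selection depends only on projections on $U_i$, so (7) applies given $W$. The law of $G$ does not depend on $W$, and $\mathbb E\tau=(d-h)/(h-1)$ by (2).

Condition on which batches end in a default. The rows of $G$ are then independent, with uniform directions $\omega_j$ independent of their lengths. Their squared lengths stochastically dominate $\chi^2_h$, so the conditional mean of $\operatorname{Tr}(G^{\mathsf T}G)^{-1}$ is at most $h/(r_i-1)$.

If there is no default, then $G^{\mathsf T}G\succeq\theta h\sum_j\omega_j\omega_j^{\mathsf T}$. Jensen's inequality, applied to the squared row lengths of a Gaussian matrix, gives $\mathbb E\operatorname{Tr}(h\sum_j\omega_j\omega_j^{\mathsf T})^{-1}\le h/(r_i-1)$. A default occurs with probability at most $(h+r_i)(1-d^{-1/4})^{\sqrt d-1}=o(1)$. Hence $\mathbb E\operatorname{Tr}(G^{\mathsf T}G)^{-1}\le(1+o(1))h/(\theta r_i)$, and (7) gives the claim.

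The sink receives $k=O(\sqrt d\log d)$ rejected contexts. Their projections on the orthogonal complement of all the $U_i$ are i.i.d. standard Gaussian, and projecting decreases their $k\times k$ Gram matrix. So the matrix $W$ they generate has $\mathbb E\tau\le k/(d-mh-k-1)=o(1)$. The other $d-k+r_i$ contexts of the sink are fresh, and (7) and (2) finish the proof. ∎

### B.2. A barrier inequality

For $0\preceq P\preceq\mathbf I$, call a vector $y$ *$u$-regular for $P$* if

$$y^{\mathsf T}Py\le\operatorname{Tr}P+2\sqrt{u\operatorname{Tr}P}+2u,\qquad y^{\mathsf T}(P-P^2)y\ge\operatorname{Tr}(P-P^2)-2\sqrt u\,\|P-P^2\|_F.$$

A standard Gaussian vector independent of $P$ is $u$-regular with probability at least $1-2e^{-u}$ (Laurent and Massart, 2000, Lemma 1).

Fix an integer $r\ge0$ and a number $x\ge10$. Put $N=d+r$ and $x_k=x+N-k$, and fix levels $u_k\in[1,x_k]$ for $0\le k<N$. Define the deterministic sequences

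$$\eta_k=2\sqrt{u_k/x_k},\qquad Q_N=x,\qquad Q_k=Q_{k+1}+1+\eta_k,\qquad E_k=Q_k-d+k.$$

Let $y_1,\dots,y_N$ be in general position, and let $W_k=\sum_{j\le k}y_jy_j^{\mathsf T}$. Write $q(W,z)=z+z\operatorname{Tr}(W+z\mathbf I)^{-1}$. As $z$ ranges over $(0,\infty)$, $q(W_k,z)$ increases from $(d-k)_+$ to infinity. So there is a unique $z_k>0$ with $q(W_k,z_k)=Q_k$. The matrix $P_k=z_k(W_k+z_k\mathbf I)^{-1}$ depends only on $y_1,\dots,y_k$.

**Lemma 6.** *If $y_{k+1}$ is $u_k$-regular for $P_k$ for every $k<N$, then for an absolute constant $C$,*

$$1+\operatorname{Tr}W_N^{-1}\ge\frac d{r+x}\exp\Big(-\frac Cx-C\sum_{k<N}\frac{\sqrt{u_k}}{x_k^{3/2}}\Big).$$

*Proof.* We show that $\Psi_k=Q_kE_k/z_k$ is almost nondecreasing. Fix $k$, drop it from the notation, and write $y=y_{k+1}$. Put

$$\mu=\min(Q,E),\qquad V=z+\operatorname{Tr}(P-P^2),\qquad D=Q+2\sqrt{uQ}+2u.$$

Let $p_l$ be the eigenvalues of $P$ on the range of $W$. Then $z+\sum_lp_l=Q-(d-k)_+=\mu$, so

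$$\|P-P^2\|_F^2\le\sum_lp_l^2=\mu-V.$$

Replace $z$ by $sz$ with $0<s<1$, and call the resulting matrix $P'$. Each eigenvalue $p$ of $P$ becomes $p'=sp/(1-(1-s)p)$, which satisfies

$$0\le p-p'\le(1/s-1)\,p(1-p),\qquad p'(1-p')\ge s\,p(1-p).$$

The first inequality gives $q(W,sz)\ge Q-(1/s-1)V$. By the Sherman–Morrison formula and regularity,

$$q(W+yy^{\mathsf T},sz)-q(W,sz)+1=\frac{sz+y^{\mathsf T}(P'-P'^2)y}{sz+y^{\mathsf T}P'y}\ge s\,\frac{z+y^{\mathsf T}(P-P^2)y}{D}\ge\frac{sV}D-\frac{2\sqrt{u(\mu-V)}}Q.$$

Set $\alpha=\eta/\mu-\eta/(2Q)$, so that $\alpha\ge\eta/(2\mu)$. Choose $s\in(0,1)$ with $1/s-1=\alpha+s/D$. By the AM–GM inequality,

$$q(W+yy^{\mathsf T},sz)\ge Q-1-\alpha V-\frac{2\sqrt{u(\mu-V)}}Q\ge Q-1-\alpha\mu-\frac u{\alpha Q^2}.$$

Since $Q\ge x_k$, we have $\eta^2\ge4u/Q$, and hence $u/(\alpha Q^2)\le\eta\mu/(2Q)=\eta-\alpha\mu$. The right side above is therefore at least $Q-1-\eta=Q_{k+1}$. This proves $z_{k+1}\le sz_k$.

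Now use $\eta\le2$, $\mu\ge x\ge10$, $1\le u\le Q$ and $E_{k+1}=E-\eta$. Expanding the logarithms gives

$$\log\frac{\Psi_{k+1}}{\Psi_k}\ge\alpha+\frac1D-\frac{1+\eta}Q-\frac\eta E-O\Big(\frac1{Q^2}+\frac{\eta^2}{\mu^2}\Big)\ge-C\Big(\frac{\sqrt{u_k}}{x_k^{3/2}}+\frac{\eta_k}{\mu_k^2}\Big).$$

The last step uses $\alpha-\eta/E\ge-\eta/(2Q)$ and $1/Q-1/D\le4\sqrt u\,Q^{-3/2}$.

Because $\mu_k-\mu_{k+1}\ge\eta_k$, we have $\sum_k\eta_k/\mu_k^2\le1/\mu_N=1/x$. Finally, $z_0=E_0$ gives $\Psi_0=Q_0\ge d$, while $1+\operatorname{Tr}W_N^{-1}\ge Q_N/z_N=\Psi_N/(r+x)$. Summing over $k$ proves the lemma. ∎

### B.3. Proof of Theorem 2

**Part (a), $R\gg\log d$.** Theorem 3(a), proved independently in Appendix D.1, covers $R>d^{2/3}$. So assume $R\le d^{2/3}$, and take $u_k=u=5\log n$ and $x=\sqrt{R\log d}$. Then $u\ll x\ll R$.

Fix a sequential rule. For each model, each $r\in\{0,\dots,R\}$ and each round $t$ at which the model holds $k<d+r$ contexts, its matrix $P_k$ is determined before $X_t$ is drawn. By a union bound, w.h.p. every $X_t$ is $u$-regular for all these matrices. Lemma 6 with $r=r_i$ then gives $T_i\ge(1-o(1))d/(r_i+x)$ for all $i$. The additive $1$ is negligible because $r_i+x\ll d$. Now apply (5).

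**Part (a), converse.** If $R/\log d\not\to\infty$, pass to a subsequence with $R=O(\log d)$. Run Algorithm 1 with model $m$ as the sink and

$$\theta=1+\varepsilon,\qquad h=\lceil\varepsilon^{-3/2}R\rceil,\qquad r_i=\lfloor\lambda_iR/(1+\varepsilon/2)\rfloor\quad(i<m).$$

Cramér's theorem gives $\mathbb P(\chi_h^2\ge\theta h)\ge\exp(-(\sqrt\varepsilon/4+o(1))R)$, so Lemma 5 applies for small fixed $\varepsilon$. For $i<m$,

$$\frac{\sigma_i^2\mathbb ET_i}{L_n^*}\le\varepsilon^{3/2}+\frac{1+\varepsilon/2}{1+\varepsilon}+o(1),$$

and the limit is less than $1$ for small $\varepsilon$. The surplus of the sink exceeds $\lambda_mR$ by a constant factor, so its loss also improves by a constant factor.

**Part (b), upper bound.** Let model $i$ be the sink with probability $\sigma_i^{-2}/\sum_j\sigma_j^{-2}$. Give every other model surplus $\lfloor\varepsilon R\rfloor$, and take $h=\lceil R/\varepsilon\rceil$ and $\theta=\varepsilon^{-2}$. The acceptance probability is $e^{-O(R)}=d^{-o(1)}$, so Lemma 5 gives

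$$\sigma_i^2\mathbb ET_i\le(1+o(1))\frac dR\Big(\frac1{(1-m\varepsilon)\sum_j\sigma_j^{-2}}+2\varepsilon\sigma_i^2\Big).$$

Let $\varepsilon\to0$. The same computation with a uniform sink proves Remark 1.

**Part (b), lower bound.** Put

$$j_0=\lceil\log^2d\rceil,\qquad u=5\log n,\qquad u'=5\log\log d,\qquad x=\sqrt{R\log\log d}.$$

Use the levels $u_k=u$ for $k<d-j_0$ and $u_k=u'$ otherwise. As before, w.h.p. every context is $u$-regular for all the matrices of its round. The last $mj_0+R$ rounds involve only $O(\log^3d)$ matrices, so w.h.p. their contexts are also $u'$-regular.

Let $i^*$ be the last model to reach $d-j_0$ samples. When it does, at most $mj_0+R$ rounds remain. So Lemma 6 applies to $i^*$, with exponent $O(\sqrt{u/j_0}+\sqrt{u'/x})=o(1)$. As $r_{i^*}\le R$ and $x\ll R$, w.h.p. $T_{i^*}\ge(1-o(1))d/R$. Therefore

$$L_n(\mathcal A)\sum_i\sigma_i^{-2}\ge\sum_i\mathbb ET_i\ge(1-o(1))\,d/R.\qquad∎$$

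## C. The Lower Tail of the Inverse Trace

### C.1. The rate function

**Lemma 7.** *For $a\ge0$ and $b>0$,*

$$\mathcal I(a,b)=\min\Big\{\frac18\int_0^1f(t)^2\frac{dt}t\ :\ f\ge0,\ \int_0^1\frac{dt}{a+f(t)}\le\frac1b\Big\}.\tag{8}$$

*For $b>a$, the constraint is tight at the minimizer, which solves $f(a+f)^2=\kappa t$ for some $\kappa>0$. The function $\mathcal I$ is continuous, jointly convex, nonincreasing in $a$ and nondecreasing in $b$. For $b\ge a$,*

$$\tfrac14(b-a)^2\le\mathcal I(a,b)\le\tfrac{27}{64}(b-a)^2.\tag{9}$$

*Proof.* For $b\le a$, take $f=0$. Otherwise, the stated $f$ minimizes $f^2/(8t)+\kappa/(4(a+f))$ pointwise, so it is optimal once $\kappa$ makes the constraint tight. Put $v=a+f$ and $w=v(1)$, so that $\kappa=w^2(w-a)$. Substituting $t=v^2(v-a)/\kappa$ gives

$$\int_0^1\frac{dt}v=\frac{3w-a}{2w^2},\qquad\frac18\int_0^1f^2\frac{dt}t=\frac18\int_a^w\frac{(v-a)(3v-2a)}v\,dv.$$

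These identities yield (3), and hence continuity. Monotonicity is clear from (8).

The harmonic mean $(\int_0^1dt/v)^{-1}$ is concave and superadditive in $v$. Concavity gives joint convexity of $\mathcal I$. Superadditivity gives $\mathcal I(a,b)\le\mathcal I(0,b-a)$. Finally, the harmonic mean is at most the arithmetic mean, so Cauchy–Schwarz gives $b-a\le\int_0^1 f\le2\sqrt{\mathcal I(a,b)}$. ∎

### C.2. Large deviations

**Lemma 8.** *Let $D\to\infty$, $\log D\ll s\ll D$ and $r/s\to a\ge0$, with $r\ge0$. Fix $b>0$. Then*

$$\mathbb P\big(T_{D,r}\le D/(bs)\big)\le e^{-s^2(\mathcal I(a,b)-o(1))}.$$

*If $a>0$ and $G$ is the underlying Gaussian matrix, then also*

$$\mathbb P\big(T_{D,r}\le D/(bs),\ \|G\|^2\le9D\big)\ge e^{-s^2(\mathcal I(a,b)+o(1))}.$$

*Proof.* We use the bidiagonal model (Dumitriu and Edelman, 2002). The singular values of $G$ have the law of those of an upper bidiagonal matrix with diagonal $(\sqrt{A_j})_{j\le D}$ and superdiagonal $(\sqrt{B_j})_{j<D}$, where $A_j\sim\chi^2_{j+r}$ and $B_j\sim\chi^2_j$ are independent. The squared column norms $Z_j$ of its inverse satisfy

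$$T:=T_{D,r}=\sum_jZ_j,\qquad Z_1=1/A_1,\qquad Z_j=(1+B_{j-1}Z_{j-1})/A_j.\tag{10}$$

For a function $f$ and a small $\delta>0$, write $f_j=f(j/D)$ if $j>\delta D$, and $f_j=0$ otherwise.

*Upper bound.* Assume $b>a$, and let $f,\kappa$ be as in Lemma 7. Put $V_j=A_jZ_j\ge1$ and $\xi_j=\log(A_j/B_j)$. By (10),

$$1/V_j\le-\log(1-1/V_j)=\xi_{j-1}+\log V_j-\log V_{j-1}\qquad(j\ge2).$$

The weights $c_j=Df_j/(\kappa s^2)$ are nondecreasing, and $Z_j\ge2\sqrt{c_j/A_j}-c_j/V_j$ by AM–GM. Sum over $j$, then use summation by parts and $\log V_j\ge0$. With $\Xi=\sum_jf_j\xi_{j-1}$, this gives

$$\frac sDT\ge\frac2D\sum_{j>\delta D}\frac{\sqrt{j/A_j}}{a+f_j}-\frac{\Xi}{\kappa s}-\frac{f(1)\log V_D}{\kappa s}.$$

We have $2\sqrt{j/A_j}\ge3-A_j/j$. By Bernstein's inequality, outside an event of probability $e^{-\Omega(D^2)}$, the first term on the right is at least $2\int_\delta^1dt/(a+f)-\delta$, and also $A_D\le D^2$. If moreover $T\le D/(bs)$, then $V_D\le D^3$, so the last term is $o(1)$. In that case

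$$\Xi\ge\kappa s\,(1/b-o_\delta(1)),$$

where $o_\delta(1)\to0$ as $\delta\to0$.

The formula $\mathbb E(\chi_\nu^2)^\lambda=2^\lambda\Gamma(\nu/2+\lambda)/\Gamma(\nu/2)$ gives $\log\mathbb Ee^{\lambda\xi_j}=(1+o(1))(\lambda r+2\lambda^2)/j$, uniformly for $j\ge\delta D-1$ and $0\le\lambda=O(s)$. Hence

$$\log\mathbb Ee^{s\Xi/4}=s^2\int_\delta^1\Big(\frac{af}4+\frac{f^2}8\Big)\frac{dt}t+o(s^2).$$

Since $\kappa/b=\int_0^1f(a+f)\,dt/t$, Chernoff's bound has exponent $s^2(\frac18\int_0^1f^2dt/t-o_\delta(1))$. Let $\delta\to0$.

*Lower bound.* Take $b'>b$ and let $f$ be the minimizer for $(a,b')$. Since $a>0$, we can choose $\delta$ so that $\tilde f=f\mathbf 1_{(\delta,1]}$ has $\int_0^1dt/(a+\tilde f)<1/b$. Define a new law $\mathbb Q$ by adding $sf_j/2$ degrees of freedom to $A_j$ and removing as many from $B_j$.

For $\nu\to\infty$ and $|y|\ll\nu$, the relative entropy of $\chi^2_{\nu+y}$ with respect to $\chi^2_\nu$ is $(1+o(1))y^2/(4\nu)$, and the log-likelihood ratio has variance $O(y^2/\nu)$. So under $\mathbb Q$, w.h.p.

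$$\log\frac{d\mathbb Q}{d\mathbb P}\le s^2(\mathcal I(a,b')+o(1)).$$

Taking expectations in (10) gives

$$\mathbb E_{\mathbb Q}Z_j=\omega_j\,\mathbb E_{\mathbb Q}Z_{j-1}+\frac{1-\omega_j}{r-1+s(f_j+f_{j-1})/2},\qquad\omega_j=\frac{j-1-sf_{j-1}/2}{j+r-2+sf_j/2}.$$

Here $\omega_1=0$ and $0\le\omega_j\le1-\Omega(s/D)$. So $\mathbb E_{\mathbb Q}Z_j$ is a weighted average in which the indices below $j-D/\sqrt s$ have total weight $o(1)$. It follows that $s\,\mathbb E_{\mathbb Q}Z_{\lceil tD\rceil}$ is bounded and tends to $1/(a+\tilde f(t))$ for $t\ne\delta$. Therefore $\lim\frac sD\mathbb E_{\mathbb Q}T<1/b$.

By Markov's inequality, $\mathbb Q(T\le D/(bs))$ is bounded away from zero. Under $\mathbb Q$, the norm of the bidiagonal matrix is at most $\max_j\sqrt{A_j}+\max_j\sqrt{B_j}\le3\sqrt D$ w.h.p. Change the measure back to $\mathbb P$ and let $b'\downarrow b$. ∎

### C.3. Negative moments

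**Lemma 9.** *Let $r\ge4$ and $p\ge1$, and suppose $t=2p/(r-2)<d$. Then*

$$\|1/T_{d,r}\|_{L^p}\le\frac{r+t}{d-t}.$$

*Proof.* The Wishart eigenvalues have density proportional to $\prod_jy_j^{(r-1)/2}e^{-y_j/2}\prod_{j<l}|y_j-y_l|$. Write $T=\sum_jy_j^{-1}$ and $T^{(k)}=\sum_jy_j^{-k}$. Integrate by parts against the vector fields $(T^{-p})_j$ and $(T^{-p-1}/y_j)_j$. The boundary terms vanish, and we obtain the Stein–Haff identities

$$d\,\mathbb ET^{-p}=(r-1)\mathbb ET^{1-p}+2p\,\mathbb E[T^{-p-1}T^{(2)}],$$

$$(r-2)\,\mathbb E[T^{-p-1}T^{(2)}]+2(p+1)\,\mathbb E[T^{-p-2}T^{(3)}]=\mathbb ET^{1-p}+\mathbb ET^{-p}.$$

Dropping the $T^{(3)}$ term gives $(d-t)\mathbb ET^{-p}\le(r-1+t)\mathbb ET^{1-p}$. Conclude with $\mathbb ET^{1-p}\le(\mathbb ET^{-p})^{1-1/p}$. ∎

## D. Pool Rules (Proof of Theorem 3)

### D.1. Lower bounds

**The case $R\gg\sqrt d$.** Fix $\varepsilon\in(0,1)$. Put $x=\lceil\varepsilon R\rceil$, $t=\varepsilon\min(R,d)$ and $p=t(x-2)/2$, so that $p\gg n$. For a fixed partition with all $r_i\ge0$, adding $x$ fresh rows to a block increases $1/T_i$. Lemma 9 therefore gives $\|\sum_i1/T_i\|_{L^p}\le(R+mx+mt)/(d-t)$. There are at most $m^n$ partitions, so every pool rule satisfies

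$$\mathbb E\sum_i1/T_i\le m^{n/p}\,\frac{R+mx+mt}{d-t}.$$

Apply (5) and Jensen's inequality, and let $\varepsilon\to0$. This gives $L_n^{\rm pool}\ge(1-o(1))L_n^*$.

**The case $R/\sqrt d\to\rho$.** Fix $\varepsilon\in(0,1)$, and fix $\bar b$ with $\mathcal I(\rho+1,\bar b)>\mathsf H_m+1$. For a partition with all $r_i\ge0$, put $a_i=r_i/\sqrt d$ and $b_i=\min(\sqrt d/T_i,\bar b)$. We claim that w.h.p. all such partitions satisfy

$$\sum_{i\in J}\mathcal I(a_i,b_i)\le\mathsf H_{|J|}+\varepsilon\quad\text{for all }J.\tag{11}$$

Round $a_i$ up and $b_i$ down to values $a_i',b_i'$ in a finite grid, fine enough that $\mathcal I$ changes by at most $\varepsilon/(2m)$. Fixed disjoint blocks are independent. By Lemma 8 with $D=d$ and $s=\sqrt d$, the blocks indexed by $J$ reach given grid values with probability at most $\exp(-d\sum_{i\in J}\mathcal I(a_i',b_i')+o(d))$. By Stirling's formula there are $\exp(d\mathsf H_{|J|}+o(d))$ choices of these blocks. A union bound proves the claim.

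On this event $b_i<\bar b$, so $T_i=\sqrt d/b_i$. For any pool rule, let $\hat a_i,\hat b_i$ be the conditional means of $a_i,b_i$ given the event. They satisfy (11) by convexity, and $\sum_i\hat a_i\to\rho$. By Jensen's inequality,

$$L_n(\mathcal A)\ge(1-o(1))\,\sigma_i^2\sqrt d/\hat b_i\quad\text{for all }i.$$

Pass to convergent subsequences and then let $\varepsilon\to0$. Continuity and monotonicity of $\mathcal I$ show that $\liminf L_n^{\rm pool}/\sqrt d$ is feasible in (4), and hence at least $\ell(\rho)$.

### D.2. Existence of good partitions

Let $s\to\infty$ with $s\le\sqrt d$, and put $h=\lceil s\log s\rceil$. Call the first $m(d-h)$ contexts the *base*. We consider partitions $\pi=(\pi_1,\dots,\pi_m)$ of the base into blocks of size $d-h$. Given $\delta>0$, say that $\pi$ and $\pi'$ are *close at $i$* if $|\pi_i\setminus\pi_i'|<\delta d$.

**Proposition 10.** *Fix $a_i,b_i,\delta,\gamma>0$ with $\sum_ia_i<\liminf R/s$. Let $\Pi$ be a deterministic family of partitions with $\log|\Pi|=O(s^2)$. Suppose that for every $\pi\in\Pi$ and every $J\ne\emptyset$, the fraction of $\pi'\in\Pi$ that are close to $\pi$ at all $i\in J$ is at most*

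$$\exp\Big(-s^2\Big(\gamma+\sum_{i\in J}\mathcal I(a_i,b_i)\Big)\Big).$$

*Then some pool rule has $\mathbb ET_i\le(1+o(1))\,d/(b_is)$ for all $i$.*

*Proof.* Give model $i$ a fixed set of $h+\lfloor a_is\rfloor$ contexts outside the base, forming a matrix $Y_i$. Split the remaining contexts evenly, so that each model also has a reserve of $\Omega(s)$ contexts.

For a block $\pi_i$, let $W=\sum_{t\in\pi_i}X_tX_t^{\mathsf T}$, and let $U(\pi_i)$, $K(\pi_i)$ and $\tau(\pi_i)$ be as in Lemma 4.

*Step 1: most partitions are typical.* For a fixed block, (2) gives $\tau\le(1+o(1))d/h$ w.h.p. Also $\|K\|\le2e\sqrt d/h$ with probability at least $1-2^{-h}$ (Halko et al., 2011, Proposition 10.4). By Markov's inequality, w.h.p. at least half of the partitions in $\Pi$ satisfy both bounds on all their blocks. Call this subfamily $\Pi'$.

*Step 2: distant blocks have almost orthogonal kernels.* Suppose $\Delta=|\pi_i\setminus\pi_i'|\ge\delta d$. Let $c_1,\dots,c_h$ be the singular values of $U(\pi_i)^{\mathsf T}U(\pi_i')$, and put $\Lambda=-\sum_l\log(1-c_l^2)$.

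Given the shared contexts, the two kernels are independent uniform $h$-dimensional subspaces of a space of dimension $h+\Delta$. So $e^{-\Lambda}$ has Wilks' distribution: it is a product of independent $\mathrm{Beta}(\frac{\Delta-l+1}2,\frac h2)$ variables, $1\le l\le h$ (Anderson, 2003, Section 8.4).

For $0<t<\alpha$ we have $\log\mathbb E\,\mathrm{Beta}(\alpha,\beta)^{-t}\le\beta t\,\psi'(\alpha-t)$, where the trigamma function satisfies $\psi'(y)\le2/y$ for $y\ge1$. Taking $t=\Delta/8$ gives $\mathbb Ee^{\Delta\Lambda/8}\le e^{h^2}$. Since $h^2=O(d\log^2s)$, a union bound over at most $4^n$ pairs of blocks shows that w.h.p. $\Lambda\le\log^3s$ for all such pairs.

In Steps 3–5 we condition on a base satisfying the conclusions of Steps 1 and 2.

*Step 3: second moment.* Call $\pi_i$ *good* if $G=Y_iU(\pi_i)$ satisfies

$$\operatorname{Tr}(G^{\mathsf T}G)^{-1}\le h/(b_is),\qquad\|G\|^2\le9h.$$

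This event has a probability $p_i$ that does not depend on $\pi$. Lemma 8 with $D=h$ gives $p_i\ge\exp(-s^2(\mathcal I(a_i,b_i)+o(1)))$. Events belonging to different models are independent.

Suppose $\pi,\pi'$ are not close at $i$. Goodness does not depend on the choice of kernel bases, so we may take $U(\pi_i)^{\mathsf T}U(\pi_i')=\operatorname{diag}(c_l)$. The column pairs $(g_l,g_l')$ of $G$ and $G'$ are then independent, with entrywise correlations $c_l$. These columns have at most $2h$ entries. The logarithm of the joint density divided by the product of the marginals is therefore at most

$$h\Lambda+\sum_l\frac{2c_l\langle g_l,g_l'\rangle-c_l^2(\|g_l\|^2+\|g_l'\|^2)}{2(1-c_l^2)}\le h\Lambda+\sum_l\frac{c_l}2\big(\|g_l\|^2+\|g_l'\|^2\big).$$

When both blocks are good, this is at most $h\Lambda+9h\sqrt{h\Lambda}\le s^{3/2+o(1)}$. So both are good with probability at most $p_i^2\exp(s^{3/2+o(1)})$. If $\pi,\pi'$ are close at $i$, we bound this probability by $p_i$.

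Let $\mathcal Z$ count the partitions in $\Pi'$ whose blocks are all good. Group the pairs $(\pi,\pi')$ by the set $J$ of indices at which they are close. The hypothesis on $\Pi$ cancels the factor $\prod_{i\in J}p_i^{-1}$, so

$$\mathbb E\mathcal Z^2/(\mathbb E\mathcal Z)^2\le2^{m+1}\exp(s^{3/2+o(1)}).$$

Hence $\mathbb P(\mathcal Z>0)\ge\exp(-s^{8/5})$ for large $s$.

*Step 4: concentration.* Put $\epsilon=(\log s)^{-1/2}$, $\zeta=\epsilon s^2/h$ and $F(G)=\operatorname{Tr}(G^{\mathsf T}G+\zeta\mathbf I)^{-1}$. The gradient $-2G(G^{\mathsf T}G+\zeta\mathbf I)^{-2}$ has Frobenius norm at most $\sqrt h\,\zeta^{-3/2}=s^{-1+o(1)}$. Therefore

$$\Phi=\min_{\pi\in\Pi'}\max_i\,b_iF(Y_iU(\pi_i))$$

is an $s^{-1+o(1)}$-Lipschitz function of $(Y_1,\dots,Y_m)$. By Step 3, $\Phi\le h/s$ with probability at least $\exp(-s^{8/5})$. Gaussian concentration forces $\mathbb E\Phi\le h/s+s^{-1/5+o(1)}$, and then $\Phi\le h/s+1$ w.h.p. We choose a partition $\pi$ attaining $\Phi$.

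*Step 5: return to dimension $d$.* For any partition in $\Pi'$ and any $i$, put $M=(G^{\mathsf T}G+\zeta\mathbf I)^{-1}G^{\mathsf T}$. Then

$$\|M\|\le\zeta^{-1/2},\qquad\|M\|_F^2+\zeta^{-1}\|\mathbf I-MG\|_F^2=F(G).$$

For a fixed partition, $Y_iK$ is independent of $G$. Gaussian concentration and a union bound over $\Pi'$ show that w.h.p., for all these partitions and all $i$,

$$\|MY_iK\|_F\le\sqrt\tau\,\|M\|_F+O\big(s\|M\|\|K\|\big).$$

The square of the last term is $O(d/(\epsilon h))=o(d/s)$.

Let $A_i=W+Y_i^{\mathsf T}Y_i$ for the chosen partition, and put $z=\zeta h/d=\epsilon s^2/d$. Since $\tau=o(d/s)$ and $\|M\|_F^2=O(\log s)$, inequality (6) gives, w.h.p.,

$$\operatorname{Tr}(A_i+z\mathbf I)^{-1}\le(1+o(1))\frac dhF(G)+o(d/s)\le(1+o(1))\frac d{b_is}.\tag{12}$$

*Step 6: remove the regularization.* When (12) holds, $A_i$ has $O(\sqrt\epsilon\,s)=o(s)$ eigenvalues below $z/\sqrt\epsilon$. The reciprocals of its other eigenvalues sum to at most $(1+\sqrt\epsilon)$ times the left side of (12). Replace the small eigenvalues by zero, and apply (7) and (2) to the $\Omega(s)$ reserve contexts, which have not been examined. The conditional mean of $T_i$ is then at most $(1+o(1))d/(b_is)$.

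The event that the base fails Steps 1–2, or that (12) fails for some $i$, has probability $o(1)$. On it we use a fixed, even split of all $n$ contexts instead. By (2) and Cauchy–Schwarz, this contributes $o(d/s)$ to $\mathbb ET_i$. ∎

### D.3. Conclusion of the proof

Let $\pi'$ be uniform among all partitions of the base. The tuple $(\pi_i')_{i\in J}$ is uniform over $\exp(d\mathsf H_{|J|}+o(d))$ values. At most $\exp(o_\delta(1)d)$ of them are close to a given $\pi$ at all $i\in J$. So for large $d$,

$$\mathbb P(\pi'\text{ is close to }\pi\text{ at all }i\in J)\le\exp\big(-d(\mathsf H_{|J|}-o_\delta(1))\big).\tag{13}$$

**Part (a).** The case $R\gg\sqrt d$ was proved in D.1. For $R\ll\sqrt d$, take $s=R$, $a_i=1/(2m)$ and $b_i=b$, with $b$ arbitrary. By (13) with small $\delta$, a greedy choice yields $e^{\Omega(d)}$ partitions, no two of which are close at any index. Since $s^2\ll d$, we can keep $\lceil\exp(s^2(1+\sum_i\mathcal I(a_i,b)))\rceil$ of them as $\Pi$. Proposition 10 gives $\limsup RL_n^{\rm pool}/d\le\sigma_{\max}^2/b$. Let $b\to\infty$.

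**Part (b).** Take $\ell>\ell(\rho)$ and $b_i=\sigma_i^2/\ell$, and let $(a_i)$ be feasible for $\ell(\rho)$. Since $\mathcal I(a,\cdot)$ is convex and vanishes at $0$, all inequalities in (4) with $J\ne\emptyset$ are strict at $\ell$. By continuity they stay strict after a small perturbation that makes every $a_i$ positive and $\sum_ia_i<\rho$.

By (13), Proposition 10 applies with $s=\sqrt d$, the family of all partitions, and small $\delta,\gamma$. Hence $\limsup L_n^{\rm pool}/\sqrt d\le\ell$. Together with D.1, this proves the limit. At $a_i=\lambda_i\rho$ and $\ell=S/\rho$, every value of $\mathcal I$ in (4) is zero, so continuity gives $\ell(\rho)<S/\rho$.

**Part (c).** With equal variances, the set of feasible $(a_i)$ is convex and permutation invariant, so we may take $a_i=\rho/m$. We have $\mathsf H_j\ge j\log m$, with equality at $j=m$. So (4) reduces to $\mathcal I(\rho/m,\sigma^2/\ell)\le\log m$. The range of $c$ follows from (9). ∎
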